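\documentclass{amsart}
\usepackage{amsmath, amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ES}{S}

\title[Simplicial Polytopes with Small Coordinates]{Complexity of LP over Simplicial Polytopes with Small Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X\subset\Z^d$ be a finite set whose convex hull is a simplicial polytope, and let
$\ES(X)=\log_2\max_{x\in X}\|x\|_\infty$.
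Maksimenko showed that linear optimization over such a set can be intractable with $\ES(X)=O(d^3)$.
We show that $\ES(X)\le\log_2\log_2 d$ is enough. Under this restriction there are (non-explicit) families
that need circuits of size $2^{d^{\Omega(1)}}$, and families that are NP-hard.
The bound on $\ES(X)$ is optimal up to a factor $1+o(1)$. For NP-hardness, optimality assumes that NP does not have
circuits of size $2^{n^{o(1)}}$.
We also estimate the largest number $\nu(d,k)$ of vertices of a simplicial lattice polytope in $[0,k]^d$.
We prove that $\nu(d,3)=d^{\Theta(\log d)}$ and that
$(\log d)^{k-1-o(1)}\le\log\nu(d,k)\le(\log d)^{2k-4+o(1)}$ for every fixed $k\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

Following \cite{Maksimenko:2014}, we identify a finite set $X\subset\Z^d$ with an optimization problem.

\medskip

\textsc{Given} a vector $c\in\Z^d$.

\textsc{Find} $\max_{x\in X}c^Tx$.

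\medskip

The \emph{encoding size} of this problem is $\ES(X)=\log\max_{x\in X}\|x\|_\infty$.\footnote{Throughout, $\log$ is the binary logarithm.}
We call the problem \emph{simplicial} if every proper face of $\conv X$ is a simplex.

Simplicial problems look easy to anyone who sees only the face lattice.
If $\conv X$ has $N$ vertices, then its rectangle covering number is $O(d^2\log N)$ \cite{Fiorini:2013},
and its face lattice embeds into that of a $2d$-dimensional cyclic polytope.
Maksimenko \cite{Maksimenko:2014} showed that this appearance is deceptive.
His \emph{cyclic perturbation} turns a subset of $\{0,1\}^d$ into a simplicial problem with $\ES(X)=O(d^3)$.
It produces an NP-hard problem with polynomial rectangle covering number.
It also produces an intractable problem that no monotone function of the face lattice and the encoding size
ranks above a certain polynomially solvable one.
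He later gave an easy and a hard problem with the same face lattice and the same encoding length \cite{Maksimenko:2016}.

The perturbation replaces one-bit coordinates by very long ones, and some growth is unavoidable.
Let $\nu(d,k)$ be the largest number of vertices of a simplicial polytope, of any dimension, with vertices in $\{0,1,\dots,k\}^d$.
Ziegler \cite{Ziegler:2000} observed that $\nu(d,1)\le2d$, because each facet of the cube contains at most $d$ vertices
of a full-dimensional simplicial polytope.
(Kaibel and Pokutta \cite{Kaibel:2026} have recently studied the case of equality.)
The same argument gives $\nu(d,2)\le2d^2+1$, so all these problems can be solved by listing the vertices.
The argument fails at $k=3$, where the cube has $2^d$ interior lattice points.
This is also the value at which monotone diameters of lattice polytopes become exponential \cite{Black:2026}.
The classical bound of Andrews \cite{Andrews:1963} on the number of vertices concerns fixed $d$ and growing $k$.
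We do not know of an earlier subexponential bound on $\nu(d,3)$.

How small, then, can the coordinates of a hard simplicial problem be?

In section~\ref{sec:upper} we show that no constant is enough:
\[
\log\nu(d,k)\le(k\log d)^{O(k)}.
\]
The only property we use is that proper faces have few vertices.

In section~\ref{sec:construction} we construct simplicial polytopes with small coordinates and many vertices.
For every fixed $k\ge3$ the two sections together give
\begin{equation}
\label{eq:fixed}
\Omega\left(\frac{(\log d)^{k-1}}{(\log\log d)^{k-3}}\right)\le\log\nu(d,k)\le
O\left((\log d)^{2k-4}(\log\log d)^{2k-6}\right).
\end{equation}
In particular, $\nu(d,3)=d^{\Theta(\log d)}$.

Section~\ref{sec:main} contains the main result.
Every Boolean function of $n$ variables can be read off from a simplicial problem of dimension $d=n^{O(1)}$
whose coordinates do not exceed $\log d$ in absolute value.
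Hence the encoding size at which simplicial problems can first require circuits of size $2^{d^{\Omega(1)}}$ is
\[
(1+o(1))\log\log d .
\]
The same holds for NP-hardness, unless NP has circuits of size $2^{n^{o(1)}}$.
Our polytopes, unlike the cyclic perturbation, are obtained by a random choice.
The reductions to them are deterministic and run in polynomial time.

We use the inequalities of Chernoff, Hoeffding and McDiarmid in their standard forms \cite{Boucheron:2013}.

\section{Counting Vertices}
\label{sec:upper}

\subsection{Background}

\begin{definition}
Let $V\subseteq\{0,\dots,k\}^t$, $A\subseteq[t]$, $y\in\Z^A$, and let $j\ge1$ be an integer.
The pair $(A,y)$ is \emph{$j$-shattered} by $V$ if for every $\sigma\in\{\pm1\}^A$ there is $v\in V$ with
\[
v_i\ge y_i+j\ \text{ whenever }\sigma_i=1,\qquad v_i\le y_i\ \text{ whenever }\sigma_i=-1 .
\]
We write $f_j(V)$ for the largest $|A|$ in such a pair.
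\end{definition}

A set is \emph{$j$-separated} if any two of its points differ by at least $j$ in some coordinate.
Part (a) of the next lemma is due to Haussler and Long \cite{Haussler:1995}, and part (b) is the argument of
Alon, Ben-David, Cesa-Bianchi and Haussler \cite{Alon:1997}. We include the short proofs.

\begin{lemma}
\label{lem:shatter}
Let $\emptyset\ne V\subseteq\{0,\dots,k\}^t$.

\textup{(a)} $\log|V|\le f_1(V)\log(kt+1)$.

\textup{(b)} If $V$ is $j$-separated, then $\log|V|\le(f_j(V)+1)\log^2(3k^2t)$.
\end{lemma}

\begin{proof}
Let $T_j(V)$ be the number of $j$-shattered pairs, including the pair with $A=\emptyset$.
Each $y_i$ has at most $k$ possible values, so $T_j(V)\le(kt+1)^{f_j(V)}$.

(a) We show $T_1(V)\ge|V|$ by induction on $t$. Cut $V$ into slices according to the last coordinate.
Suppose that a pair is $1$-shattered by the slices at heights $\alpha_1<\dots<\alpha_r$.
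Then $V$ shatters this pair and its $r-1$ extensions by $y_t=\alpha_1,\dots,\alpha_{r-1}$.
So $T_1(V)$ is at least the sum of $T_1$ over the slices.

(b) If $|V|\ge2$, form at least $|V|/3$ disjoint pairs of points.
Each pair takes values $\alpha$ and $\alpha'\ge\alpha+j$ in some coordinate $i$, and there are at most $k^2t$ triples $(i,\alpha,\alpha')$.
So, for one triple, both slices $V'=\{v\in V\mid v_i=\alpha\}$ and $V''=\{v\in V\mid v_i=\alpha'\}$ have at least $|V|/(3k^2t)$ points.
As in (a), $T_j(V)\ge T_j(V')+T_j(V'')$.
By induction, $|V|\ge(3k^2t)^p$ implies $T_j(V)\ge2^p$ for every integer $p\ge0$. The claim follows.
\end{proof}

\subsection{The Upper Bound}

In this subsection $k\ge3$, $d\ge2$, and $V\subseteq\{0,\dots,k\}^d$ is the vertex set of a polytope of positive dimension
whose proper faces have at most $d$ vertices each.
After deleting coordinates that are affine functions of the others, we may assume that the polytope is full-dimensional.
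There are then at most $d$ coordinates, and
\begin{equation}
\label{eq:ties}
\text{every nonzero linear function has at most $d$ maximizers in $V$.}
\end{equation}
Put $f_j=f_j(V)$. For a set $B$ of coordinates let
\[
R(B)=\E\max_{v\in V}\sum_{i\in B}\sigma_i\left(v_i-\tfrac k2\right),
\]
where $\sigma\in\{\pm1\}^B$ is uniformly random. Finally, put
\[
w=\lceil32k^2\ln(d+1)\rceil,\qquad\gamma=\frac1{16kw}.
\]

If $(A,y)$ is $j$-shattered, then $R(A)\ge j|A|/2$.
The key observation is that \eqref{eq:ties} and integrality force a strictly better ratio on a large subset of $A$.

\begin{lemma}
\label{lem:gain}
If $f_j\ge2w$, then there is a set $B$ with $|B|\ge f_j/2$ and $R(B)\ge(j/2+\gamma)|B|$.
\end{lemma}

\begin{proof}
We first show that every set $B$ with $|B|=t>w$ and $R(B)\ge t/2$ has a subset $J$ of size $w$ such that
\begin{equation}
\label{eq:step}
R(B\setminus J)\ge\frac{t-w}{t}\,R(B)+\frac1{4k}.
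\end{equation}
For each $\sigma\in\{\pm1\}^B$ fix a maximizer $v(\sigma)$, and put $r_i=\E\,\sigma_i(v_i(\sigma)-k/2)$.
Thus $R(B)=\sum_{i\in B}r_i$.
Let $J$ index the $w$ smallest numbers $r_i$, and let $r_J$ be their sum. Then $r_J\le wR(B)/t$.

Let $\sigma'$ be the restriction of $\sigma$ to $B\setminus J$, let $F(\sigma')\subseteq V$ be its set of maximizers,
and let $\pi$ be the probability that $v(\sigma)\notin F(\sigma')$.
A point of $V$ that is not a maximizer for $\sigma'$ misses the maximum by at least $1$. Hence
\[
R(B\setminus J)\ge R(B)-r_J+\pi .
\]
If $r_J\le w/4$, then $r_J\le wR(B)/t-w/4$, and \eqref{eq:step} follows.

Suppose that $r_J>w/4$. We always have
\[
\sum_{i\in J}\sigma_i\left(v_i(\sigma)-\tfrac k2\right)\le
\max\Bigl\{0,\ \max_{v\in F(\sigma')}\sum_{i\in J}\sigma_i\left(v_i-\tfrac k2\right)\Bigr\}
+\frac{kw}2\,\one\bigl[v(\sigma)\notin F(\sigma')\bigr].
\]
Fix $\sigma'$. By \eqref{eq:ties}, the first term on the right is a maximum of at most $d+1$ sums with independent random signs.
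Their coefficient vectors have Euclidean norm at most $k\sqrt w/2$.
So its expectation is at most $\frac k2\sqrt{2w\ln(d+1)}\le w/8$ (see \cite{Boucheron:2013}).
Therefore $w/4<w/8+\pi kw/2$. This gives $\pi>1/(4k)$, and \eqref{eq:step} follows again.

Now start from a $j$-shattered set of size $f_j$ and apply \eqref{eq:step} exactly $\lfloor f_j/(2w)\rfloor\ge f_j/(4w)$ times.
At least $f_j/2$ coordinates remain. Each step increases $R(B)/|B|$ by at least $1/(4kf_j)$, so the total increase is at least $\gamma$.
\end{proof}

The excess $\gamma$ can be traded for a wider gap.
This is in the spirit of Elton's theorem \cite{Elton:1983,Mendelson:2003}, but we cannot afford to lose a constant factor in the gap.

\begin{lemma}
\label{lem:recursion}
With absolute implied constants,

\textup{(a)} $f_j=O\bigl(k^8\log^2d\cdot(f_{j+1}+1)\log^2(3k^2f_j)\bigr)$ whenever $f_j\ge1$;

\textup{(b)} $f_{k-2}=O(k^2\log d)$.
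\end{lemma}

\begin{proof}
In (b) put $j=k-2$. Both claims are clear if $f_j<2w$.
Otherwise take $B$ from lemma~\ref{lem:gain} and put $t=|B|\ge f_j/2$.
For $\sigma\in\{\pm1\}^B$ let $u(\sigma)$ be the restriction of $v(\sigma)-\frac k2\one$ to $B$, where $v(\sigma)$ is a maximizer.

(a) Let $\sigma,\sigma'\in\{\pm1\}^B$ be independent and uniform, and write $u=u(\sigma)$, $u'=u(\sigma')$.
Consider the five inequalities
\[
\sigma^Tu,\ \sigma'^Tu'\ge\left(\frac j2+\frac{3\gamma}4\right)t,\qquad
\sigma^Tu',\ \sigma'^Tu\le\frac{\gamma t}4,\qquad
\|\sigma-\sigma'\|_1\le t+\frac{\gamma t}{2k}.
\]
Each fails with probability at most $e^{-\gamma^2t/(8k^2)}$.
For the first two this is McDiarmid's inequality, since one sign changes the maximum by at most $k$.
For the others it is Hoeffding's inequality. When all five hold,
\[
(\sigma-\sigma')^T(u-u')\ge(j+\gamma)t>j\,\|\sigma-\sigma'\|_1 ,
\]
so the integer vector $u-u'$ has an entry of absolute value at least $j+1$.

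Take $\lfloor\frac12e^{\gamma^2t/(16k^2)}\rfloor$ independent sign vectors.
With positive probability the five inequalities hold for all pairs of them.
Thus the projection of $V$ to $B$ contains a $(j+1)$-separated set of size at least $\frac14e^{\gamma^2t/(16k^2)}$.
Lemma~\ref{lem:shatter}(b) gives $t=O\bigl(k^2\gamma^{-2}(f_{j+1}+1)\log^2(3k^2t)\bigr)$, which is the claim.

(b) By \eqref{eq:ties}, at most $2d^2$ points of $V$ have a coordinate equal to $0$ or $k$.
Only these points can make the sum $\sum_{i\in B}\sigma_i(v_i-k/2)$ exceed $(k-2)t/2$.
Since $(k-2)t/2\ge kt/6$, each of them does so with probability at most $e^{-t/18}$, and the excess is never more than $t$.
Hence $\gamma\le2d^2e^{-t/18}$, and $t=O(\log(kd))$.
\end{proof}

\begin{theorem}
\label{th:upper}
Let $k\ge3$ and $d\ge2$. Let $V\subseteq\{0,\dots,k\}^d$ be the vertex set of a polytope whose proper faces have at most $d$ vertices each
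(for example, a simplicial polytope). Then
\[
\log|V|\le(k\log d)^{Ck}
\]
for an absolute constant $C$. For fixed $k$ and $d\to\infty$,
\[
\log|V|=O\left((\log d)^{2k-4}(\log\log d)^{2k-6}\right).
\]
\end{theorem}

\begin{proof}
Start with lemma~\ref{lem:recursion}(b) and apply lemma~\ref{lem:recursion}(a) for $j=k-3,\dots,1$.
Since $f_j\le d$, each step costs a factor $(k\log d)^{O(1)}$. Lemma~\ref{lem:shatter}(a) now gives the first bound.

For fixed $k$ this also shows that $\log(3k^2f_j)=O(\log\log d)$.
So each of the $k-3$ steps costs only $O((\log d\,\log\log d)^2)$, which gives the second bound.
\end{proof}

\section{Simplicial Polytopes with Many Vertices}
\label{sec:construction}

Let $k\ge3$. It is convenient to work in the translated cube $[-1,k-1]^m$.
For a polytope $P$ we write $h_P(c)=\max_{x\in P}c^Tx$, and $\one_A$ denotes the characteristic vector of a set $A$.

\subsection{Rounding}

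We first show that polynomially many \emph{real} points may be used freely.
They can be put in general position and then replaced by lattice points in a higher dimension.
The replacement is an iterated one-point suspension (see \cite{Joswig:2005}) with weights given by powers of two.

\begin{lemma}
\label{lem:round}
Let $U\subset[-1,k-1]^m$ be a finite set whose convex hull contains the Euclidean ball of radius $1/8$ about the origin.
Let $V\subseteq\{-1,\dots,k-1\}^m$, $P=\conv(U\cup V)$ and $0<\delta<1$. Assume that for every $c\ne0$ the set
\begin{equation}
\label{eq:near}
\{v\in V\mid c^Tv\ge(1-\delta)h_P(c)\}
\end{equation}
is affinely independent. Then there are a number $d$, polynomial in $m$, $|U|$, $\log k$ and $\log(1/\delta)$,
and a set $U^*\subseteq\{-1,\dots,k-1\}^d$ with the following properties, where $X=U^*\cup(V\times\{0\})$.
\begin{enumerate}
\item[(a)] The polytope $\conv X$ is simplicial.
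\item[(b)] For every $u^*\in U^*$ there is $u\in U$ with $u^*_i\le\lceil u_i+1/16\rceil$ for all $i\in[m]$.
\item[(c)] Let $v\in V$ and $c\ne0$ satisfy $c^Tv=h_P(c)$ and $c^Tu\le(1-\delta)h_P(c)$ for all $u\in U$.
Then $(v,0)$ is a vertex of $\conv X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g\ge2$ be the least integer for which $G=2^g-1$ satisfies
\[
\frac{G\delta}{16m}-1>(|U|+|V|+1)^m .
\]
Since $|V|\le(k+1)^m$, the number $g$ is polynomially bounded.

We replace the points $u\in U$, one at a time, by points $u'\in\frac1G\Z^m\cap[-1,k-1]^m$ with $\|u'-u\|_\infty\le\delta/(16m)$.
The candidates form a product grid with more than $(|U|+|V|+1)^m$ values in each coordinate, so that many hyperplanes cannot cover them.
Hence we can choose $u'$ outside the affine hull of every set of at most $m$ points taken from $V$ and the earlier replacements.
Let $U'$ be the resulting set and $P'=\conv(U'\cup V)$.

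Since $h_P(c)\ge\|c\|_2/8$, each replacement changes $c^Tu$ by at most $\delta h_P(c)/2$.
In particular $h_{P'}(c)\ge(1-\delta/2)h_P(c)>0$ for $c\ne0$.
So $P'$ is full-dimensional, and the points of $V$ on any proper face of $P'$ are affinely independent.
Add to them the points of $U'$ on this face, in the order in which they were chosen.
An affinely independent subset of a hyperplane has at most $m$ points, so independence is preserved at every step.
Thus the points of $U'\cup V$ on any proper face of $P'$ are affinely independent.

Put $\omega_i=2^{i-1}/G$ for $i\in[g]$; these weights sum to $1$.
Using the binary digits of $G(u'-\lfloor u'\rfloor)$, write each $u'\in U'$ as
\[
u'=\sum_{i=1}^g\omega_ip^i ,
\]
where every coordinate of $p^i$ is the floor or the ceiling of the same coordinate of $u'$.
Introduce $g-1$ new coordinates for $u'$. The $i$-th of them equals $2$ at $p^i$, equals $-1$ at $p^{i+1}$, and vanishes at all other points.
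Let $U^*$ consist of all the extended points $p^i$. Then $d=m+(g-1)|U|$, and (b) holds.

A combination $\sum_i\mu_ip^i$ vanishes in the new coordinates exactly when $\mu$ is proportional to $\omega$.
It follows that $\conv X\cap\R^m=P'$.
Let $F$ be a proper face of $\conv X$. If $F$ contained $P'$, it would contain $V$ and every $u'$, hence every $p^i$, which is impossible.
So $F\cap\R^m$ is empty or a proper face of $P'$.

Consider an affine dependence among the points of $X\cap F$.
For each $u'$, the coefficients of its points $p^i$ form a multiple of $\omega$.
If the multiple is nonzero, then all these points lie in $F$, and so does $u'$.
We obtain an affine dependence among the points of $(U'\cup V)\cap F$, and it must be trivial.
Thus $X\cap F$ is affinely independent, which proves (a).

In the situation of (c), the point $v$ still maximizes $c$ over $P'$.
So $(v,0)$ is not in the relative interior of $\conv X$, and it lies in a proper face $F$.
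Since $X\cap F$ is affinely independent, $(v,0)$ is a vertex.
\end{proof}

\subsection{Random Layers}

The set $V$ will be a union of layers $V_p,V_{p-1},\dots,V_0$, chosen in this order.
Later layers have smaller coordinates and more points.
A layer by itself may have faces with very many vertices, but the earlier layers will keep those faces from being faces of the union.

Fix disjoint blocks of coordinates $C_0,\dots,C_p\subseteq[m]$ and put $B_j=C_0\cup\dots\cup C_{j-1}$.
Take a Hadamard matrix of order between $m$ and $2m$ and keep $m$ of its columns.
The \emph{frame} consists of the rows multiplied by $\pm1/8$, together with the points $-\one_{B_j}$ for $1\le j\le p+1$.
By orthogonality of the columns, the mean square of the products of a vector $c$ with the rows is $\|c\|_2^2$.
Hence the convex hull of the frame contains the ball of radius $1/8$.

All polytopes $P$ below contain the frame. The gauge $\|z\|_P=\min\{\alpha\ge0\mid z\in\alpha P\}$ is subadditive and satisfies
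\[
\|z\|_P\le8\|z\|_2,\qquad\|-\one_{B_j}\|_P\le1,\qquad c^Tz\le\|z\|_P\,h_P(c).
\]
Let $\Sigma(B,t)$ be the set of $0/1$-vectors supported in $B$ and having at most $t$ ones.

\begin{definition}
A polytope $P$ \emph{carries} $(B,t,H)$ if $H\cdot\Sigma(B,t)\subseteq P$.

A set $Y$ is \emph{$(Q,\delta)$-thin} in $P$ if, for every $c\ne0$, at most $Q$ points $y\in Y$ satisfy $c^Ty\ge(1-\delta)h_P(c)$.

A list of $0/1$-vectors with $\ell$ ones each is \emph{$(Q,\kappa)$-expanding} if, for $1\le i\le Q$,
the supports of any $i$ of them cover more than $i(\ell-\kappa)$ coordinates.
\end{definition}

Carrying and thinness are preserved when $P$ grows, and thinness is preserved when $\delta$ decreases.

\begin{lemma}
\label{lem:assemble}
Let $V=V_0\cup\dots\cup V_p$, where $V_j$ is supported in $B_j\cup C_j$ and is $(Q_j,\delta)$-thin in $P$.
Suppose that the restrictions of the points of $V_j$ to $C_j$ are $0/1$-vectors with $\ell_j$ ones
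and form a $(Q_j,\ell_j/2)$-expanding list.
Then all the sets \eqref{eq:near} are affinely independent.
\end{lemma}

\begin{proof}
This is the usual unique-neighbour argument.
Take a nontrivial linear dependence in such a set, and let $j$ be the largest index of a layer involved.
It involves $i\le Q_j$ points of $V_j$, and they cover more than $i\ell_j/2$ coordinates of $C_j$.
So some coordinate of $C_j$ is covered exactly once. The layers with smaller indices vanish there, a contradiction.
\end{proof}

A \emph{random layer} with index $j$ has parameters $a,\rho,\eta,\ell,q,N$, where $a\in[k-1]$ and $0\le\eta\le\rho\le1/4$.
Fix $\ell$ disjoint groups of $q$ coordinates in $C_j$.
A \emph{tag} is a $0/1$-vector with a single one in each group and no other ones.
The layer consists of $N$ independent copies of the following random point.
Its coordinates in $B_j$ are independent and equal to
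\[
a+1\ \text{ with probability }\eta,\qquad a\ \text{ with probability }\rho,\qquad0\ \text{ otherwise}.
\]
Outside $B_j$ it is an independent, uniformly random tag. We allow $\ell=0$, and in that case also $j=p+1$.
In the next three lemmas $m$ is larger than some absolute constant.

\begin{lemma}
\label{lem:tags}
Let $\kappa\in[\ell]$. If $N\bigl(e\ell Q/(\kappa q)\bigr)^\kappa\le1/20$,
then $N$ independent random tags are $(Q,\kappa)$-expanding with probability at least $9/10$.
\end{lemma}

\begin{proof}
Reveal the $i\ell$ ones of $i\le Q$ tags in turn. Each hits an already covered coordinate with probability at most $Q/q$.
The probability of at least $i\kappa$ hits is at most $\binom{i\ell}{i\kappa}(Q/q)^{i\kappa}\le(20N)^{-i}$.
Sum over $i$ and over the at most $N^i$ choices of the tags.
\end{proof}

The next lemma says that a layer carries every pattern that it sees often.
Estimates of this kind are standard for random $0/1$-polytopes (compare \cite{Dyer:1992}).

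\begin{lemma}
\label{lem:carry}
Let $t\ge1$ be an integer and $\varphi\in[0,1]$. Suppose that $N\rho^t\eta^{\lceil\varphi t\rceil}\ge m^5$, where $0^0=1$. Put
\[
\xi=\frac k{\sqrt m}+\sqrt{\frac\ell q},\qquad H=a+\varphi-4k^2\rho-8k\xi ,
\]
and assume $H>0$. Then, with probability at least $9/10$, the convex hull $P$ of the frame and the layer carries $(B_j,t,H)$.
\end{lemma}

\begin{proof}
Let $A'\subseteq A\subseteq B_j$ with $1\le|A|\le t$ and $|A'|=\lceil\varphi|A|\rceil$.
The expected number of points of the layer that equal $a+1$ on $A'$ and $a$ on $A\setminus A'$ is at least $m^5$.
With probability at least $1-e^{-m^4}$ there are $m^4$ such points.
The conditioning does not affect their other coordinates.
So, with probability at least $1-2me^{-2m^2}$, the average of the first $m^4$ of them is within $k/m$ of its expectation in every coordinate.
There are at most $3^m$ pairs $(A,A')$, so this holds for all of them with probability at least $9/10$.

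Put $\beta=a\rho+(a+1)\eta\le2k\rho$. The expectation of a tag has Euclidean norm $\sqrt{\ell/q}$.
Averaging also over $A'$, we find in $P$ a point
\[
(a+\varphi_A-\beta)\one_A+\beta\one_{B_j}+z,\qquad\text{where }\varphi_A\ge\varphi,\quad\|z\|_2\le\xi .
\]
Hence $(a+\varphi-\beta)\|\one_A\|_P\le1+\beta+8\xi$. Finally,
\[
\frac{a+\varphi-\beta}{1+\beta+8\xi}\ge a+\varphi-\beta-k(\beta+8\xi)\ge H .\qedhere
\]
\end{proof}

The rare value $a+1$ serves to break ties.
If many points of a layer are nearly optimal, then the layer should also contain a better point, with an entry $a$ raised to $a+1$.
This fails only when almost all the value comes from the tag and from entries that are already raised.
Such entries are few, so the earlier layers can cover that case.
The proof combines this observation with an $\eps$-net argument in the style of \cite{Haussler:1987}.

\begin{lemma}
\label{lem:thin}
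Let $\eta>0$ and $0<\eps\le1$, let $W$ and $r$ be positive integers, and let $L\ge kW+\ell$. Put
\[
\delta=\frac\eps{12L},\qquad s=\left\lceil\frac{64L^2}{\delta^2}\right\rceil,\qquad
Q=\left\lceil60\,\frac\rho\eta\,Ws\log m\right\rceil .
\]
Call a point \emph{light} if it has at most $W$ nonzero coordinates in $B_j$. Assume that
\begin{enumerate}
\item[(i)] the random point fails to be light with probability at most $1/(10N)$;
\item[(ii)] $N(s\eta)^r\le1$.
\end{enumerate}
Then, with probability at least $4/5$, all points of the layer are light, and the layer is $(Q,\delta)$-thin
in every polytope $P$ that contains the frame, the layer, and all the points
\begin{equation}
\label{eq:shield}
(1+\eps)\bigl((a+1)y+\tau\bigr),\qquad y\in\Sigma(B_j,r),\quad\tau\text{ a tag}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\delta/L$ and $\Lambda=4s\log m$. Let $\mathcal N$ be the set of vectors $\tilde c\in\theta\Z^m$ with $\|\tilde c\|_2\le8$.
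For such a vector $\|\tilde c/\theta\|_1\le\|\tilde c/\theta\|_2^2\le s$.
So $|\supp\tilde c|\le s$ and $|\mathcal N|\le(2m+1)^s\le e^\Lambda/10$.

For $\tilde c\in\mathcal N$ we define three sets of possible values $v$ of the random point:
\begin{itemize}
\item $\mathcal A$: $v$ is light and $\tilde c^Tv>1+\delta$;
\item $\mathcal B$: $v$ is light, $\tilde c^Tv\ge1-2\delta$, and some $i\in B_j$ has $v_i=a$ and $\tilde c_i>3\delta$;
\item $\mathcal C$: $v_i=a+1$ for at least $r$ indices $i\in B_j\cap\supp\tilde c$.
\end{itemize}
By (ii), $\Pr(\mathcal C)\le1/N$.
Raising the first suitable entry from $a$ to $a+1$ maps $\mathcal B$ into $\mathcal A$.
This map is at most $W$-to-one and multiplies the probability of a point by $\eta/\rho$. Hence
\[
\Pr(\mathcal B)\le\frac\rho\eta\,W\Pr(\mathcal A).
\]
If $N\Pr(\mathcal A)\ge\Lambda$, then the layer misses $\mathcal A$ with probability at most $e^{-\Lambda}$.
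Otherwise the expected number of its points in $\mathcal B\cup\mathcal C$ is at most $2(\rho/\eta)W\Lambda\le Q/e^2$.
Then there are $Q$ or more such points with probability at most $e^{-Q}\le e^{-\Lambda}$.
So, with probability at least $4/5$, all points of the layer are light and, for every $\tilde c\in\mathcal N$,
\begin{equation}
\label{eq:alternative}
\text{the layer meets $\mathcal A$ or has fewer than $Q$ points in $\mathcal B\cup\mathcal C$.}
\end{equation}

Fix such a layer, a polytope $P$ as in the statement, and a vector $c$ scaled so that $h_P(c)=1$. Then $\|c\|_2\le8$.
Round the entries of $c$ towards zero to multiples of $\theta$, obtaining $\tilde c\in\mathcal N$.
Every point $v$ of the layer has $\|v\|_1\le L$, so $|c^Tv-\tilde c^Tv|\le\delta$.
In particular the layer misses $\mathcal A$.
By \eqref{eq:alternative}, it suffices to show that every point $v$ of the layer with $c^Tv\ge1-\delta$ and $v\notin\mathcal C$ lies in $\mathcal B$.

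Write $v=(a+1)y+\tau+z$, where $\tau$ is the tag of $v$ and $y$ marks the entries $a+1$ in $B_j\cap\supp\tilde c$.
Then $y\in\Sigma(B_j,r)$, and \eqref{eq:shield} gives
\[
c^T\bigl((a+1)y+\tau\bigr)\le\frac1{1+\eps}\le1-\frac\eps2 .
\]
Hence $c^Tz\ge\eps/2-\delta\ge5L\delta$.
Since $z\ge0$ and $\|z\|_1\le L$, some $i\in\supp z\subseteq B_j$ has $c_i\ge5\delta$, and then $\tilde c_i\ge4\delta$.
As $i$ lies in $\supp\tilde c$ and is not marked by $y$, we have $v_i=a$. So $v\in\mathcal B$.
\end{proof}

The last layer $V_0$ will have no entries outside $C_0$. Its thinness comes from the following lemma.

\begin{lemma}
\label{lem:last}
Let $z$ be the average of $Q$ members of a $(Q,\kappa)$-expanding list of vectors with $\ell$ ones, supported in $C_0$.
If $P$ carries $(C_0,t,H)$ with an integer $t\ge2\kappa$, then
\[
\|z\|_P\le\frac1H+8\sqrt{\frac\ell Q}.
\]
\end{lemma}

\begin{proof}
Write $z=z'+z''$, where $z'$ collects the coordinates covered more than once.
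A multiplicity $\mu\ge2$ is at most $2(\mu-1)$, and the numbers $\mu-1$ sum to less than $Q\kappa$.
So $z'$ has entries in $[0,1]$ with sum at most $2\kappa$.
Thus $z'\in\conv\Sigma(C_0,t)$ and $\|z'\|_P\le1/H$.
The vector $z''$ has at most $Q\ell$ nonzero entries, all equal to $1/Q$, so $\|z''\|_2\le\sqrt{\ell/Q}$.
\end{proof}

Note that a set is $(Q,\delta)$-thin in $P$ whenever the average of any $Q$ of its points has gauge less than $1-\delta$.

\subsection{Bounded Coordinates}

\begin{theorem}
\label{th:fixed}
For every fixed $k\ge3$ and $d\to\infty$,
\[
\log\nu(d,k)=\Omega\left(\frac{(\log d)^{k-1}}{(\log\log d)^{k-3}}\right).
\]
\end{theorem}

\begin{proof}
Implied constants may depend on $k$. Let $n$ be a large integer, and put
\[
\lambda=\log n,\qquad p=k-3,\qquad\varphi=\lambda^{-1},\qquad\eps=\lambda^{-2}.
\]

\emph{The blocks.} The block $C_j$ consists of $n$ groups of $q_j$ coordinates. Put $q_0=n^5$.
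For $j=1,\dots,p$ in turn, put $W_j=|B_j|$ and $L_j=kW_j+n$, define $\delta_j$ and $s_j$ from $\eps$ and $L_j$ as in lemma~\ref{lem:thin}, and put
\[
\eta_j=\frac1{ns_j},\qquad q_j=n^6W_js_j^2 .
\]
Let $[m]=B_{p+1}$. Since $p$ is fixed, $m$ and all the numbers $1/\delta_j$ and $1/\eta_j$ are $n^{O(1)}$.

We shall find integers $t_{p+1},\dots,t_1$ such that the convex hull of the points chosen so far carries
\begin{equation}
\label{eq:invariant}
(B_j,\ t_j,\ j+\varphi/2),\qquad t_j=\Theta\left(\lambda\Bigl(\frac\lambda{\log\lambda}\Bigr)^{p+1-j}\right).
\end{equation}

\emph{The set $U$.} It consists of the frame and a random layer with index $p+1=k-2$ and parameters
\[
a=k-1,\qquad\rho=\frac1{16k^2},\qquad\eta=\ell=0,\qquad N=m^6 .
\]
Apply lemma~\ref{lem:carry} with $0$ in place of $\varphi$ and with $t_{p+1}=\lfloor\log m/\log(16k^2)\rfloor$.
It gives $H=k-5/4-o(1)$, so \eqref{eq:invariant} holds for $j=p+1$.

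\emph{The layers $V_p,\dots,V_1$.} Assume \eqref{eq:invariant} for $j+1$, and put $r=2\lfloor t_{j+1}/4\rfloor\le n$.
Let $V_j$ be a random layer with
\[
a=j,\qquad\rho=\lambda^{-2},\qquad\eta=\eta_j,\qquad\ell=r,\qquad q=q_j,\qquad N=n^r .
\]
In lemma~\ref{lem:thin}, with $W=W_j$ and $L=L_j$, condition (i) is trivial and (ii) holds with equality.
A point \eqref{eq:shield} has at most $2r\le t_{j+1}$ nonzero entries.
They lie in $B_{j+1}$ and are at most $(1+\eps)(j+1)\le j+1+\varphi/2$.
So these points already lie in the convex hull, and $V_j$ is $(Q_j,\delta_j)$-thin with $Q_j\le n^2W_js_j^2=q_j/n^4$.

Since $N(2eQ_j/q_j)^{r/2}\le(2e/n^2)^{r/2}\le1/20$, lemma~\ref{lem:tags} shows that the tags are $(Q_j,\ell/2)$-expanding.

For $t_j=\lfloor r\lambda/(4\log\lambda)\rfloor$ we have
\[
\log\left(N\rho^{t_j}\eta^{\lceil\varphi t_j\rceil}\right)\ge r\lambda-2t_j\log\lambda-O(t_j+\lambda)
\ge\left(\tfrac12-o(1)\right)r\lambda\ge5\log m .
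\]
Lemma~\ref{lem:carry} gives $H=j+\varphi-O(\lambda^{-2})$, and so \eqref{eq:invariant} holds for $j$.

The conclusions of the three lemmas hold together with probability at least $3/5$.
We impose one more condition on $U$ and on each of these layers: the average of the coordinates in $C_0$ is at most $1/4$ for every point.
It holds for the frame. For a random point the expected average is at most $1/8$, so the condition fails with probability $e^{-\Omega(n)}$.
There are only $2^{\lambda^{O(1)}}$ points, so a suitable choice exists at every stage.

\emph{The layer $V_0$.} Put $\kappa=\lfloor t_1/2\rfloor\le n/2$ and $Q_0=n^2$.
Let $V_0$ consist of $n^\kappa$ random tags that use all $n$ groups of $C_0$.
By lemma~\ref{lem:tags} they are $(Q_0,\kappa)$-expanding, and in particular distinct, with probability at least $9/10$.
If $u$ is an earlier point and $\tau$ is a random tag, then $\tau^Tu$ is a sum of $n$ independent bounded terms with total expectation at most $n/4$.
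It exceeds $n/2$ with probability $e^{-\Omega(n)}$. So we may also assume that
\begin{equation}
\label{eq:exposed}
\tau^Tu\le n/2\qquad\text{for all }\tau\in V_0,\quad u\in U\cup V_1\cup\dots\cup V_p .
\end{equation}

Let $V=V_0\cup\dots\cup V_p$ and $P=\conv(U\cup V)$.
By lemma~\ref{lem:last}, the average of any $Q_0$ points of $V_0$ has gauge at most $(1+\varphi/2)^{-1}+8/\sqrt n<1-\varphi/4$.
So $V_0$ is $(Q_0,\varphi/4)$-thin.

Now apply lemmas~\ref{lem:assemble} and~\ref{lem:round} with $\delta=\min\{\varphi/4,\delta_1,\dots,\delta_p\}$.
We get a simplicial polytope with vertices in $\{-1,\dots,k-1\}^{d'}$, where $d'\le n^C$ and $C$ depends only on $k$.
By \eqref{eq:exposed} and lemma~\ref{lem:round}(c) with $c=\tau$, each of the $n^\kappa$ points $\tau\in V_0$ gives a vertex.
For a given $d$ take $n=\lfloor d^{1/C}\rfloor$. Then
\[
\log\nu(d,k)\ge\kappa\lambda=\Omega\left(\lambda^{k-1}/(\log\lambda)^{k-3}\right).\qedhere
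\]
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:fixed} give \eqref{eq:fixed}. For $k=3$ the two bounds agree.

\begin{corollary}
$\nu(d,3)=d^{\Theta(\log d)}$.
\end{corollary}

\section{The Main Result}
\label{sec:main}

In the proof of theorem~\ref{th:fixed} every layer raises the dimension to a constant power.
This is too expensive when the number of layers grows.
We now use sparse layers instead. Each of them multiplies the parameter $t$ only by about $4/3$,
but logarithmically many of them fit in polynomial dimension.

For the last layer we need explicit tags. They are provided by the following theorem of
Guruswami, Umans and Vadhan \cite{Guruswami:2009}, stated here with their parameter $\alpha$ equal to $1$.
For all $n$, $2\le Q\le2^n$ and $0<\zeta<1$ there is a map $\Gamma:\{0,1\}^n\times[D]\to[M]$,
computable in time polynomial in $n$ and $\log D$, with
\[
D=O\left((n\log Q/\zeta)^2\right),\qquad M\le D^2Q^2,
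\]
such that $|\Gamma(A\times[D])|\ge(1-\zeta)D|A|$ for every $A\subseteq\{0,1\}^n$ with $|A|\le Q$.

\begin{theorem}
\label{th:main}
There is an integer constant $C$ with the following property. Let $n$ be sufficiently large and $d=n^C$.
There are an integer $D$ and a map $c:\{0,1\}^n\to\{0,1\}^d$, both computable in time polynomial in $n$,
such that for every function $b:\{0,1\}^n\to\{0,1\}$ there exists a simplicial problem $X\subset\Z^d$ with
\[
\ES(X)\le\log\log d
\]
and, for all $x\in\{0,1\}^n$,
\[
b(x)=1\quad\Longleftrightarrow\quad\max_{v\in X}c(x)^Tv\ge2D .
\]
\end{theorem}

\begin{proof}
\emph{The layer $V_0$.} Take $\Gamma$ for $Q_0=n^5$ and $\zeta=1/n$. Then $D=O(n^4\log^2n)$.
Also $D\ge n/2$, since otherwise the $2^n$ sets $\Gamma(\{x\}\times[D])$ would be pairwise disjoint.
Let $C_0=[D]\times[M]$, so that $|C_0|\le n^{23}$.
Let $\tau(x)$ be the characteristic vector of the set $\{(y,\Gamma(x,y))\mid y\in[D]\}$.
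These vectors have $D$ ones each, and they are $(Q_0,\kappa)$-expanding for $\kappa=\lfloor D/n\rfloor+1\le D/2$. In particular they are distinct. Put
\[
V_0=\{2\tau(x)\mid b(x)=1\}.
\]

\emph{The blocks.} Let
\[
t_{p+1}=100,\qquad t_j=\lfloor4t_{j+1}/3\rfloor\quad(1\le j\le p),
\]
where $p\ge1$ is the least number for which $t_1\ge2\kappa$.
Then $p=O(\log n)$ and $t_1=O(D/n)=O(n^3\log^2n)$. Put
\[
k=2000(p+1)+1,\qquad m=n^{200},\qquad q=n^{190}.
\]
For $j\in[p]$ let $C_j$ consist of $16t_{j+1}$ groups of $q$ coordinates. All the blocks fit into $[m]$.

We maintain the property that the convex hull of the points chosen so far carries
\begin{equation}
\label{eq:invariant2}
(B_j,\ t_j,\ 20j-1).
\end{equation}

\emph{The set $U$.} It consists of the frame and the points $(k-1)\one_{\{i\}}$, $i\in[m]$.
Since $k-1=100\cdot20(p+1)$, property \eqref{eq:invariant2} holds for $j=p+1$.

\emph{The layers $V_p,\dots,V_1$.} Assume \eqref{eq:invariant2} for $j+1$ and put $r=t_{j+1}\ge100$. Let $V_j$ be a random layer with
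\[
a=20j,\qquad\rho=m^{-1},\qquad\eta=m^{-3/2},\qquad\ell=16r,\qquad N=m^{t_j+5}\le m^{1.4r}.
\]
We apply lemma~\ref{lem:thin} with $\eps=1/k$, $W=\lceil\log(10N)\rceil$ and $L=n^4$. Note that
\begin{equation}
\label{eq:light}
kW=O(t_1\log^2n)=O\left(\frac{D\log^2n}n\right),
\end{equation}
so $L\ge kW+\ell$. We get $\delta=1/(12kn^4)$, $s\le n^{17}\le m^{0.1}$ and $Q=Q_j\le m^{0.7}$.

Condition (i) holds because
\[
\binom mW\left(\frac2m\right)^W\le\left(\frac{2e}W\right)^W\le2^{-W}\le\frac1{10N}.
\]
Condition (ii) holds because $s\eta\le m^{-1.4}$.
A tag is a sum of $16$ vectors from $\Sigma(B_{j+1},r)$.
So, by \eqref{eq:invariant2} for $j+1$, the points \eqref{eq:shield} have gauge at most
\[
\left(1+\frac1k\right)\frac{(a+1)+16}{a+19}\le1 .
\]
Thus $V_j$ is $(Q_j,\delta)$-thin and all its points are light.

Next, $N(2eQ_j/q)^{8r}\le m^{1.4r-1.6r}\le1/20$. By lemma~\ref{lem:tags} the tags are $(Q_j,\ell/2)$-expanding.
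Finally, $N\rho^{t_j}=m^5$, so lemma~\ref{lem:carry} with $\varphi=0$ gives $H=a-o(1)$. This is \eqref{eq:invariant2} for $j$.
All these conclusions hold together with probability at least $3/5$, and we fix such a layer.

\emph{The problem $X$.} Let $V=V_0\cup\dots\cup V_p$ and $P=\conv(U\cup V)$.
By lemma~\ref{lem:last}, the average of any $Q_0$ points of $V_0$ has gauge at most $2/19+16\sqrt{D/n^5}<1/2$.
So $V_0$ is $(Q_0,\delta)$-thin.
Lemmas~\ref{lem:assemble} and~\ref{lem:round} now give a simplicial problem $X$ of polynomial dimension with coordinates in $\{-1,\dots,k-1\}$.
Choose $C$ so that this dimension is at most $n^C$ and $k\le C\log n$, and pad with zero coordinates to $d=n^C$.
Then $\ES(X)\le\log k\le\log\log d$.

Let $c(x)$ be $\tau(x)$ padded with zeros. We evaluate $c(x)$ on the points of $X$.
\begin{itemize}
\item A point of $V_j$ with $j\ge1$ is light. Its value is at most $kW<2D$, by \eqref{eq:light}.
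\item By lemma~\ref{lem:round}(b), at most one of the first $m$ coordinates of a point of $U^*$ exceeds $1$. Its value is at most $D+k<2D$.
\item A point $2\tau(x')\in V_0$ has value $2D$ if $x'=x$, and a smaller value otherwise.
\end{itemize}
So the maximum reaches $2D$ exactly when $b(x)=1$.
\end{proof}

In the corollary below, a \emph{family} contains one problem $X_d\subset\Z^d$ for each $d$ in an infinite set.
It is \emph{NP-hard} if SAT reduces in polynomial time to deciding, for given $c\in\Z^d$ and $z\in\Z$, whether $\max_{v\in X_d}c^Tv\ge z$.

\begin{corollary}
\label{cor:threshold}
\textup{(a)} There is a family of simplicial problems with $\ES(X_d)\le\log\log d$ that requires Boolean circuits
of size $2^{d^{\Omega(1)}}$, already for inputs $c\in\{0,1\}^d$.
There is also an NP-hard family of simplicial problems with $\ES(X_d)\le\log\log d$.

\textup{(b)} Suppose that a family of simplicial problems satisfies
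\[
\max_{v\in X_d}\|v\|_\infty=o\left(\frac{\log d}{\log\log d}\right).
\]
This is the case if $\ES(X_d)\le(1-\eps)\log\log d$ for a fixed $\eps>0$.
Then $X_d$ is solved by circuits of size $2^{d^{o(1)}}$ times a polynomial in the length of the input.
The family is not NP-hard unless every language in NP has circuits of size $2^{n^{o(1)}}$.
\end{corollary}

\begin{proof}
(a) Some functions $b$ of $n$ variables require circuits of size $\Omega(2^n/n)$ \cite[Chapter~6]{Arora:2009}.
Apply theorem~\ref{th:main} to them. For the second family, let $b$ be the characteristic function of SAT on strings of length $n$.

(b) Translate $X_d$ into $\{0,\dots,k\}^d$ with $3\le k=o(\log d/\log\log d)$.
By theorem~\ref{th:upper}, $\conv X_d$ has $2^{d^{o(1)}}$ vertices. A circuit can store them all and compare their values.
A polynomial reduction produces only instances with $d\le n^{O(1)}$, which gives the last claim.
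\end{proof}

The two applications of the cyclic perturbation in \cite{Maksimenko:2014} use only that the perturbed problem is simplicial,
hard, and of polynomial encoding size.
So the NP-hard problem with polynomial rectangle covering number \cite[Example~6]{Maksimenko:2014}
and the intractable problem of \cite[Theorem~7]{Maksimenko:2014} can both be replaced by the vertex sets of problems from corollary~\ref{cor:threshold}(a).
Part (b) shows that no other way of making a polytope simplicial can improve this encoding size by a constant factor,
under the stated assumption on NP in the first case.

\section{Concluding Remarks}

Theorem~\ref{th:upper} is not tied to simplices.
Padding with zero coordinates shows that its bounds also hold, with other constants, when proper faces have $d^{O(1)}$ vertices.
It says nothing about polytopes with exponentially large faces, whatever their rectangle covering number.

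Two gaps remain.
We have located the threshold for the encoding size up to an additive $\log\log\log d+O(1)$,
but the threshold for the largest coordinate only between $\log d/\log\log d$ and $\log d$, up to constant factors.
For fixed $k\ge4$, the exponents $k-1$ and $2k-4$ in \eqref{eq:fixed} differ.

\begin{question}
Is there an NP-hard family of simplicial problems with coordinates $O(\log d/\log\log d)$?
\end{question}

\begin{question}
Does $\log\log\nu(d,k)/\log\log d$ converge for fixed $k\ge4$, and if so, to what?
\end{question}

Finally, we do not know whether the layers in theorem~\ref{th:main} can be chosen explicitly.

\end{document}
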